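\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\E}{\mathrm{E}}

\title{Concentration of Visit Frequencies in Reversible Environments\\ without a Prior on the Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised methods of basis function adaptation give the finest resolution to the states which an agent visits most. They save resources only if those states are few. Barker and Ras proved that they are few for a fixed, nearly deterministic policy when a nearly deterministic transition function is drawn from a uniform prior. That model excludes gridworlds, mazes and puzzles, and the argument does not apply to a policy which has been optimised.

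We remove the prior. Take \emph{any} connected environment with $S$ states and a fixed number $A$ of actions in which every move can be undone in one step. Suppose that moves are deterministic, except that with probability $\delta$ the intended action is replaced by a uniformly random one, and put $\Delta=\max\{\delta,1/S\}$. For a policy drawn uniformly at random we prove that, in expectation, the agent spends all but a fraction $4\Delta^{1/4}$ of its time in $O(S\Delta^{c})$ states, where $c=1/(25A\ln A)$. The expected number of states which keep a positive frequency as $\delta\to0$ is $O(S^{1-c})$. For large $A$ this number can reach $S^{1-6/A}$, so the saving in its exponent is optimal up to a factor $O(\ln A)$.

We also prove concentration for the \emph{optimal} discounted policy of any bounded reward function perturbed by independent Gaussian noise. For a fixed discount factor and perturbation size, the fraction of states needed is at most a power of $\Delta$ in gridworlds and mazes of fixed dimension, and a power of $1/\ln(1/\Delta)$ in every environment of the above kind. In both settings the PASA algorithm, given accurate frequency estimates, represents almost all visits exactly using $o(S)$ cells as $\Delta\to0$.
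\end{abstract}

\noindent\textbf{Keywords:} reinforcement learning, state aggregation, stationary distribution, random walk in random environment, optimal stopping

\section{Introduction}

A reinforcement learning (RL) algorithm which cannot store a value for every state has to decide where to be accurate. One inexpensive answer is to be accurate where the agent is most often found \cite{Menache,Bernstein}. Barker and Ras \cite{BR} built their state aggregation algorithm PASA on this idea. They argued that in many realistic problems an agent's time is concentrated on a small set of states, even if its policy was generated at random.

They proved this in one model. If the transition function is uniformly distributed and independent of the policy, and both are deterministic, then the agent follows a random mapping. By the birthday problem only about $\sqrt S$ of the $S$ states lie on cycles, and sufficiently weak noise leaves the agent on those cycles almost all of the time. They left open whether more general priors behave similarly, and what happens once the policy is improved. The full version of their work \cite{BRfull} bounds the error of PASA conditionally on concentration, and again has the uniform prior as its key example.

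Counting cycles cannot explain concentration in a structured environment. In a gridworld, a random policy points straight back with constant probability, so a constant fraction of all states lie on cycles. Whether the visits concentrate then depends on how noise moves the agent between these cycles, which is a global property of a Markov chain with no usable formula for its stationary distribution.

We show that the visits concentrate in every environment with a bounded number of actions in which moves can be undone in one step, provided that the noise is small and consists of randomly replaced actions. The environment may be chosen by an adversary, and the noise level need not depend on $S$. We prove this for random policies (Theorem~\ref{random}) and for optimal policies under Gaussian perturbations of a bounded reward (Theorem~\ref{optimal}). Theorem~\ref{lower} shows that our exponent is nearly the right one for the number of states which survive the zero-noise limit. In particular that number obeys no general square-root law. Corollary~\ref{pasa} gives the resulting guarantee for PASA.

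The closest results we know of concern random walks in random environments. Localisation on the line is classical \cite{Sinai,Golosov}, and rests on an explicit potential. In Dirichlet environments, transition probabilities close to zero create arbitrarily strong traps of bounded size \cite{ST}. Such traps cannot occur here at a fixed noise level. Stationary distributions have also been studied on random and complete graphs \cite{ABP,BCS,CHR}. The states which survive the zero-noise limit are the roots of minimum spanning arborescences \cite{Young}. Ray and Sen \cite{RS} study random arborescences with continuous weights, whereas our weights are $0$ and $1$, and the difficulty is to bound the number of ties. We are not aware of an earlier concentration bound for these chains on arbitrary undirected graphs of bounded degree.

Our proof uses local modification of a random configuration, a technique familiar from percolation \cite{NS,BK}. The new ingredient is an optimal stopping problem which selects the set to be modified. Section~\ref{construction} describes this construction, and Section~\ref{results} derives the results from it.

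\section{The funnel construction}
\label{construction}

\subsection{Formal setting}

There is a set $\mathcal S$ of $S\ge2$ states, and there are $A\ge2$ actions. Action $a$ in state $s$ has an intended successor $P_1(s,a)$. The \emph{neighbours} of $s$ are its intended successors. Several actions may have the same successor, and a state may be its own neighbour (as when the agent walks into a wall). We assume throughout:
\begin{enumerate}
\item[(1)] The environment is \emph{reversible}: the neighbour relation is symmetric, and the graph it defines is connected.
\item[(2)] The noise is \emph{local}: the environment replaces the chosen action by a uniformly random one with probability $\delta_1\in[0,1)$. The agent follows a deterministic policy $\pi$, except that with probability $\delta_2\in(0,1)$ it explores by choosing a uniformly random action.
\end{enumerate}
Condition (1) concerns only the graph, and does not imply detailed balance. Distances and connectedness refer to this graph, and $\mathcal B(s,k)$ is the set of states within distance $k$ of $s$.

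Let $K(s,s')$ be the fraction of actions which lead from $s$ to $s'$. The transition function is $P(s'|s,a)=(1-\delta_1)I_{\{s'=P_1(s,a)\}}+\delta_1K(s,s')$. Put $\delta=1-(1-\delta_1)(1-\delta_2)$ and $\Delta=\max\{\delta,1/S\}$. The policy defines a \emph{map} $f(s)=P_1(s,\pi(s))$, sending each state to a neighbour, and the agent's state evolves according to
\[
P_f(s,s')=(1-\delta)I_{\{s'=f(s)\}}+\delta K(s,s').
\]
This chain is irreducible. We write $\psi_f$, or just $\psi$, for its stationary distribution. Each $\psi_f(s)$ is a rational function of $\delta$, so for fixed $f$ it has exact order $\delta^{v(s)}$ as $\delta\to0$, for some integer $v(s)\ge0$. We call $s$ \emph{stable} if $v(s)=0$, that is, if its frequency has a positive limit.

We use two standard facts about a finite irreducible chain and a nonempty set $U$ \cite[Chapter 2]{AF}. First, the restriction of $\psi$ to $U$ is invariant for the chain observed only at its visits to $U$. Second, $\sum_{z\in U}\psi(z)\E_z(\text{return time to }U)=1$ (Kac's formula). In particular the mean return time to a state $x$ is $1/\psi(x)$.

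The only randomness we need is a version of the finite energy condition of \cite{NS}.

\begin{definition}
A random map $f$ is \emph{flexible} with weights $p_s\in(0,1/A]$ if, for every state $s$ and neighbour $w$ of $s$, the probability that $f(s)=w$, given all other values of $f$, is at least $p_s$. The \emph{cost} of a set $U$ is $\kappa(U)=\sum_{s\in U}\ln(1/p_s)$.
\end{definition}

Condition on the values of a flexible map outside $U$, and reveal those in $U$ one at a time. We see that any given assignment of neighbours on $U$ has probability at least $e^{-\kappa(U)}$. Likewise, the probability that each $s\in U$ avoids $j_s$ specified neighbours is at most $\exp(-\sum_{s\in U}j_sp_s)$.

\subsection{Details of the construction}

Given a state $x$, we want to make $x$ much more frequent by redirecting a few states towards it. Redirecting a ball of fixed radius need not help, since the policy may already oppose every step of the route by which the agent escapes. We therefore need a set which follows the escape routes.

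For the rest of this section assume that $\delta\le1/12$ and put $M=A/\delta$. Every move to a neighbour has probability at least $1/M$, whatever the map. Fix $x$ and $f$. Let $O=\{x,f(x)\}$, let $d(z)$ be the distance from $z$ to $O$, and let $h(z)$ be the mean time to reach $O$ from $z$.

For $\lambda>0$, consider a player who pays one unit per step until reaching $O$, but may instead stop at $z$ and pay $\lambda M^{d(z)}$. The optimal cost satisfies $u_\lambda=0$ on $O$ and
\begin{equation}
\label{stop}
u_\lambda(z)=\min\big\{\lambda M^{d(z)},\;1+P_fu_\lambda(z)\big\}\qquad(z\notin O).
\end{equation}
Iterating from zero gives a solution with $0\le u_\lambda\le h$. It is unique: two solutions satisfy $|u-u'|\le P_f|u-u'|$ off $O$ and agree on $O$, which the chain reaches almost surely. The \emph{stopping region} is
\[
Z_\lambda=\{z\notin O:\ u_\lambda(z)=\lambda M^{d(z)}\}.
\]
Let $t(w)$ be the mean time to reach $Z_\lambda\cup O$ from $w$, and let $H(w,\cdot)$ be the distribution of the point of entry. Entry at time zero counts. Since $u_\lambda=1+P_fu_\lambda$ outside $Z_\lambda\cup O$, every state $w$ satisfies
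\begin{equation}
\label{rep}
t(w)+\lambda\sum_{z\in Z_\lambda}H(w,z)M^{d(z)}=u_\lambda(w)\le\lambda M^{d(w)}.
\end{equation}

For a set $Z$ disjoint from $O$, and $z\notin O$, let $j_Z(z)$ count the neighbours $w\in Z$ of $z$ with $d(w)=d(z)+1$. Define
\[
Z^\circ=\{z\notin O:\ j_Z(z)\ge1\},\qquad r(Z)=\max_{z\in Z\cup O}d(z),\qquad \mathcal E(Z)=\sum_{z\in Z^\circ}j_Z(z)\,p_z .
\]
Let $\Lambda=\{M^{k/2}:k=-2,-1,0,\dots\}$, and let $\lambda_x$ be the least element of $\Lambda$ exceeding $4/(M\psi_f(x))$. Thus
\begin{equation}
\label{level}
\frac{4}{M\psi_f(x)}<\lambda_x\le\frac{4}{\sqrt M\,\psi_f(x)}.
\end{equation}
We write $Z_x=Z_{\lambda_x}$ and $U_x=Z_x\cup O$. This is the set we will redirect.

For each pair $(x,f(x))$ fix in advance a map $\sigma$ with $\sigma(x)=f(x)$, $\sigma(f(x))=x$, and $d(\sigma(z))=d(z)-1$ for $z\notin O$. The \emph{funnel at $x$} is the map which equals $\sigma$ on $U_x$ and $f$ elsewhere.

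\subsection{Some basic properties of the construction}

The first two parts of the next lemma are the heart of the argument. The stopping region does not depend on the values of $f$ on $Z_\lambda^\circ$, and yet at the level $\lambda_x$ every one of those values is constrained.

\begin{lemma}
\label{basic}
For every map $f$ and state $x$:
\begin{enumerate}
\item[(i)] $Z_\lambda^\circ\subseteq Z_\lambda$, and changing $f$ arbitrarily on $Z_\lambda^\circ$ leaves $Z_\lambda$ unchanged.
\item[(ii)] No $z\notin O$ has $f(z)\in Z_x$ and $d(f(z))=d(z)+1$.
\item[(iii)] For each integer $r\ge1$, at most $6r+1$ values $\lambda\in\Lambda$ satisfy $1\le r(Z_\lambda)\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $z\in Z_\lambda^\circ$ then $z$ has a neighbour $w$ with $u_\lambda(w)=\lambda M^{d(z)+1}$. Hence $P_gu_\lambda(z)\ge\lambda M^{d(z)}$ for \emph{every} map $g$. So $z\in Z_\lambda$, and $u_\lambda$ still solves (\ref{stop}) after any change on $Z_\lambda^\circ$. Uniqueness gives the claim. Note the consequence that every shortest path from a state of $Z_\lambda$ to $O$ lies in $Z_\lambda\cup O$. In particular $U_x$ is connected and $\sigma(U_x)\subseteq U_x$.

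(ii) Suppose that $z$ is such a state. Take a shortest path from $O$ to $z$ and extend it to $f(z)$. If it does not begin at $x$, precede it by the step from $x$ to $f(x)$. The result does not return to $x$, and the chain follows it with probability at least $(1-\delta)^2M^{-d(z)}\ge M^{-d(z)}/4$. The mean return time to $x$ therefore satisfies
\[
1/\psi_f(x)\ge\tfrac14M^{-d(z)}h(f(z))\ge\tfrac14M^{-d(z)}\lambda_xM^{d(z)+1},
\]
which contradicts (\ref{level}).

(iii) Suppose that $1\le r(Z_\lambda)\le r$, and let $h^*=\max\{h(z):d(z)=1\}$. By (i), $Z_\lambda$ contains a state with $d(z)=1$, so $\lambda M\le h^*$. From any state of $Z_\lambda$ the chain reaches $O$ within $r$ steps with probability at least $M^{-r}$. So, from any start, it makes on average at most $rM^r$ visits to $Z_\lambda$ before reaching $O$. By (\ref{rep}), the mean time from such a visit to the next visit to $Z_\lambda\cup O$ is at most $1+\lambda M^{r+1}\le2\lambda M^{r+1}$. Also $t(z)\le\lambda M$ when $d(z)=1$. Hence
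\[
h^*\le\lambda M+2r\lambda M^{2r+1}\le\lambda M^{3r+1}.
\]
Thus $\lambda\in[h^*M^{-3r-1},h^*M^{-1}]$, and this interval contains at most $6r+1$ points of $\Lambda$.
\end{proof}

It follows that the set to be redirected is unlikely to be large.

\begin{lemma}
\label{tail}
If $f$ is flexible then, for every state $x$, integer $r\ge1$ and real $\beta$,
\[
\Pr\big(1\le r(Z_x)\le r,\ \mathcal E(Z_x)\ge\beta\big)\le(6r+1)e^{-\beta}.
\]
\end{lemma}

\begin{proof}
Fix a neighbour $x'$ of $x$, a value $\lambda\in\Lambda$ and a set $Z$. By Lemma~\ref{basic}(i), the event $\{f(x)=x',\,Z_\lambda=Z\}$ is determined by the values of $f$ outside $Z^\circ$. If also $\lambda_x=\lambda$ then, by (ii), each $z\in Z^\circ$ avoids $j_Z(z)$ specified neighbours. Flexibility gives
\[
\Pr\big(f(x)=x',\,Z_\lambda=Z,\,\lambda_x=\lambda\big)\le e^{-\mathcal E(Z)}\Pr\big(f(x)=x',\,Z_\lambda=Z\big).
\]
Sum over $x'$, over $\lambda$, and over those $Z$ with $1\le r(Z)\le r$ and $\mathcal E(Z)\ge\beta$. The total is at most $e^{-\beta}\sum_{\lambda\in\Lambda}\Pr(1\le r(Z_\lambda)\le r)$, and (iii) bounds this last sum by $6r+1$.
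\end{proof}

At most $2A$ states have $d\le1$, and every other state of $U_x$ is counted by some $j_{Z_x}(z)$. We record for later use that
\begin{equation}
\label{count}
\sum_{z\in Z_x^\circ}j_{Z_x}(z)\ge|U_x|-2A.
\end{equation}

Next we show that the funnel works. Up to a factor depending on its size, it multiplies the frequency of $x$ by $\delta^{-1/2}$, or else makes that frequency of order one. Put $\omega_f(x)=\min\{1,\psi_f(x)/\sqrt\delta\}$.

\begin{lemma}
\label{funnel}
If $g$ is the funnel at $x$ then $\omega_f(x)\le45\sqrt A\,(2A)^{|U_x|-1}\,\psi_g(x)$.
\end{lemma}

\begin{proof}
Write $\lambda$, $Z$, $U$ for $\lambda_x$, $Z_x$, $U_x$. The quantities $t$ and $H$ depend only on the map outside $U$, so they are the same for $f$ and $g$. Let $J=KH$. For $z\in U$, average (\ref{rep}) with respect to $K(z,\cdot)$ and use $\delta M=A$ to obtain
\begin{equation}
\label{two}
\delta\,Kt(z)\le A\lambda M^{d(z)},\qquad \delta\sum_{z'\in Z}J(z,z')M^{d(z')}\le AM^{d(z)}.
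\end{equation}
Since $\sigma(U)\subseteq U$, the chain $P_g$ observed on $U$ has kernel $\hat P(z,z')=(1-\delta)I_{\{z'=\sigma(z)\}}+\delta J(z,z')$.

Let $W(z)=(M/2A)^{d(z)}=(2\delta)^{-d(z)}$. By (\ref{two}), the states $z'$ with $d(z')>d(z)$ contribute at most $(2A)^{-d(z)-1}AM^{d(z)}=W(z)/2$ to $\hat PW(z)$. It follows that $\hat PW\le3/2$ on $O$, where $W=1$. For $z\in Z$ we have $W(\sigma(z))=2\delta W(z)$, so
\[
\hat PW(z)\le(\tfrac12+2\delta+\delta)W(z)\le\tfrac34W(z).
\]
Invariance gives $\sum_U\psi_gW=\sum_U\psi_g\hat PW$, and therefore $\sum_Z\psi_gW\le2\psi_g(O)$. As $g(f(x))=x$, we also have $\psi_g(x)\ge(1-\delta)\psi_g(f(x))$. Hence $\sum_U\psi_gW\le3\psi_g(O)\le9\psi_g(x)$. By Kac's formula and (\ref{two}),
\[
1=\sum_{z\in U}\psi_g(z)\big(1+\delta\,Kt(z)\big)\le(1+A\lambda)(2A)^{r(Z)}\sum_{z\in U}\psi_g(z)W(z)\le9(1+A\lambda)(2A)^{r(Z)}\psi_g(x).
\]
Finally $r(Z)\le|U|-1$, and (\ref{level}) gives $1+A\lambda\le1+4\sqrt{A\delta}/\psi_f(x)\le5\sqrt A/\omega_f(x)$.
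\end{proof}

\section{Results regarding visit frequencies and Bellman error}
\label{results}

The frequencies sum to one under every map. If much of the agent's time were spent at states with cheap funnels, then the maps in which those funnels occur by chance would carry a total frequency greater than one. So the agent must spend its time at states whose funnels are expensive, and Lemma~\ref{tail} says that such states are rare.

To make this precise, put $y=\frac1{24}\ln(1/\Delta)$ and call $x$ \emph{costly} if $\kappa(U_x)>y$. Let $\mathcal I$ consist of the costly states together with the states having $\psi_f(x)\ge\sqrt\Delta$.

\begin{lemma}
\label{mass}
If $f$ is flexible and $\delta\le1/12$ then $\E\sum_{x\text{ not costly}}\omega_f(x)\le4\Delta^{-1/4}$. Consequently
\[
\E\,\psi_f(\mathcal S\setminus\mathcal I)\le4\Delta^{1/4},\qquad \E|\mathcal I|\le S\sqrt\Delta+\sum_x\Pr(x\text{ is costly}).
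\]
\end{lemma}

\begin{proof}
Fix $x$, a neighbour $x'$, and a connected set $U\supseteq\{x,x'\}$ with $\kappa(U)\le y$. Let $\sigma$ be the map associated with $(x,x')$, and let $g$ equal $\sigma$ on $U$ and $f$ elsewhere. Since $g$ depends only on the values of $f$ outside $U$, flexibility gives
\[
\E\,\psi_g(x)\le e^{y}\,\E\big(\psi_f(x)I_{\{f=\sigma\text{ on }U\}}\big)\le e^{y}\,\E\big(\psi_f(x)I_{\{f(x)=x'\}}\big).
\]
By Lemma~\ref{funnel},
\[
\E\big(\omega_f(x)I_{\{f(x)=x',\,U_x=U\}}\big)\le45\sqrt A\,(2A)^{|U|-1}e^y\,\E\big(\psi_f(x)I_{\{f(x)=x'\}}\big).
\]
The number of connected sets of size $m$ containing $x$ is at most the number of $A$-ary trees with $m$ nodes, which is $\frac1m\binom{Am}{m-1}\le(eA)^{m-1}$. Since $p_s\le1/A$, only sizes $m\le y/\ln A$ occur. Summing over $U$, $x'$ and $x$, and using $2eA^2\le A^5$, we obtain the bound
\[
45\sqrt A\,e^y\sum_{1\le m\le y/\ln A}(2eA^2)^{m-1}\le\frac{45\sqrt A}{2eA^2-1}\,e^{6y}\le4\Delta^{-1/4}.
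\]
For the consequences, a state outside $\mathcal I$ is not costly and has $\psi_f(x)\le\sqrt\Delta\,\omega_f(x)$, because $\delta\le\Delta$. Also at most $\Delta^{-1/2}\le S\sqrt\Delta$ states have $\psi_f(x)\ge\sqrt\Delta$.
\end{proof}

If $\delta>1/12$ then $4\Delta^{1/4}>1$, and the concentration bounds below hold with $\mathcal I=\emptyset$. In their proofs we may therefore assume that $\delta\le1/12$.

\subsection{Randomly generated policies}

\begin{theorem}
\label{random}
Suppose that (1) and (2) hold, and that the actions $\pi(s)$ are independent and uniform. Let $c=1/(25A\ln A)$. There is a constant $C$, depending only on $A$, such that:
\begin{enumerate}
\item[(a)] For every $\delta$ there is a set of states $\mathcal I$, depending on $\pi$, with
\[
\E|\mathcal I|\le CS\Delta^{c}\qquad\text{and}\qquad\E\,\psi(\mathcal S\setminus\mathcal I)\le4\Delta^{1/4}.
\]
\item[(b)] The expected number of stable states is at most $CS^{1-c}$.
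\end{enumerate}
\end{theorem}

\begin{proof}
The map $f$ is flexible with $p_s=1/A$. If $|U_x|=m\ge3$ then $1\le r(Z_x)\le m$, and (\ref{count}) gives $\mathcal E(Z_x)\ge m/A-2$. By Lemma~\ref{tail}, $\Pr(|U_x|=m)\le(6m+1)e^{2-m/A}$. This bound is trivial for $m\le2$. Hence
\[
\Pr(x\text{ is costly})\le\sum_{m>y/\ln A}(6m+1)e^{2-m/A}\le C'\exp\Big(-\frac{24\,y}{25A\ln A}\Big)=C'\Delta^{c},
\]
where $C'$ depends only on $A$. Part (a) follows from Lemma~\ref{mass}.

For $\delta\le\min\{1/S,1/12\}$ the same estimates give $\E\sum_x\omega_f(x)\le4S^{1/4}+C'S^{1-c}$. There are finitely many maps, and $\omega_f(x)\to1$ as $\delta\to0$ whenever $x$ is stable for $f$. This proves (b).
\end{proof}

The proof used only that $f$ is flexible with weights $1/A$, and that $K$ is at least $1/A$ between neighbours and zero otherwise. The theorem therefore also covers a \emph{fixed} policy under a local prior, in which the intended successors are drawn independently from the neighbours in a given connected undirected graph. It is enough that each neighbour has probability at least $1/A$ under both the prior and the noise. This gives a class of non-uniform priors of the kind asked about in \cite{BR}.

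\subsection{Optimal policies}

Some randomness is necessary. On a two-way ring where clockwise moves are rewarded, the optimal policy visits all states equally often. We therefore perturb the rewards, as in smoothed analysis \cite{LS}, and assume:
\begin{enumerate}
\item[(3)] $R(s,a)=R_0(s,a)+\xi(s,a)$, where $R_0$ is any fixed function with $|R_0|\le R_{\rm m}$, and the $\xi(s,a)$ are independent standard normal variables, drawn once. The policy $\pi$ is optimal at every state for $P$, $R$ and a discount factor $\gamma\in[0,1)$.
\end{enumerate}
Any other fixed perturbation size reduces to this case by scaling $R$. Let $V$ be the optimal state value function. The actions of $\pi$ are now dependent. However, a change of variables in the style of the Kac--Rice formula shows that they remain flexible once $V$ is known. Define
\[
q_{s,a}=V(s)-R_0(s,a)-\gamma\sum_{s'}P(s'|s,a)V(s'),\qquad \bar q_s=\max_a|q_{s,a}|,
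\]
and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{lemma}
\label{flex}
Under (3), $\pi$ is almost surely unique. Conditionally on $V$, the map $f$ is flexible with weights
\[
p_s=\frac{(1-\gamma)\,\varphi(\bar q_s)}{A(1+\bar q_s)}.
\]
\end{lemma}

\begin{proof}
The optimal action values $Q$ are related to the rewards by
\[
R(s,a)=Q(s,a)-\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a').
\]
Bellman's equation has a unique solution, so $Q\mapsto R$ is a piecewise linear bijection of $\mathbb R^{SA}$. Ties in $Q$ form a null set with null image, which gives uniqueness of $\pi$. Let $P^\pi(s,s')=P(s'|s,\pi(s))$. On the open cone where $\pi$ is the maximiser, the bijection is linear, and the identity $\det(I-FG)=\det(I-GF)$ shows that its determinant is $D_\pi=\det(I-\gamma P^\pi)>0$.

Change variables, and integrate each $Q(s,a)$ with $a\ne\pi(s)$ over $(-\infty,V(s))$. The pair $(\pi,V)$ then has density
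\[
D_\pi\prod_s\Big(\chi(q_{s,\pi(s)})\prod_a\Phi(q_{s,a})\Big),\qquad\text{where }\chi=\varphi/\Phi.
\]
By Cramer's rule, $D_\pi$ equals the minor which omits row and column $s$, divided by the $(s,s)$ entry of $(I-\gamma P^\pi)^{-1}$. The minor does not depend on $\pi(s)$, and the entry lies in $[1,1/(1-\gamma)]$. Given $V$ and the other actions, the probability that $\pi(s)=a$ is therefore at least $(1-\gamma)\chi(q_{s,a})/\sum_{a'}\chi(q_{s,a'})$. The standard bounds $\varphi(q)\le\chi(q)\le1+|q|$ show that this is at least $p_s$. Averaging gives the same bound when only $V$ and the other values of $f$ are given.
\end{proof}

The costs $\kappa(U)$ are now random, and are functions of $V$.

\begin{lemma}
\label{costs}
For every $\Gamma$ there is $b\ge1$, depending only on $A$, $\gamma$, $R_{\rm m}$ and $\Gamma$, with the following property. If a fixed set $U$ satisfies $\sum_{k\ge0}\gamma^k|U\cap\mathcal B(w,k)|\le\Gamma$ for all $w$, then $\E\,\kappa(U)\le b|U|$ and $\Pr(\kappa(U)>b|U|)\le(e^2A)^{-|U|}$.
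\end{lemma}

\begin{proof}
Let $\Xi_k(s)$ be the largest $|\xi(w,a)|$ with $w\in\mathcal B(s,k)$. The agent moves at most one edge per step, so $|V(s)|\le\sum_k\gamma^k(R_{\rm m}+\Xi_k(s))$. Applying this also at the neighbours of $s$ shows that $\bar q_s$ is at most twice the same sum. By the Cauchy--Schwarz inequality,
\[
\ln(1/p_s)\le C_1+C_1\sum_k\gamma^k\,\Xi_k(s)^2,
\]
where $C_1$, and $C_2$ below, depend only on $A$, $\gamma$ and $R_{\rm m}$. Put $\theta_k=8(k+1)\ln A$. Then
\[
\Xi_k(s)^2\le\theta_k+\sum_{w\in\mathcal B(s,k)}\sum_a\big(\xi(w,a)^2-\theta_k\big)_+ .
\]
Let $k(w)$ be the distance from $w$ to $U$. Summing over $s\in U$ and $k$, and using that $\theta_k$ increases, gives
\[
\kappa(U)\le C_2|U|+C_1\Gamma Y,\qquad Y=\sum_{w,a}\big(\xi(w,a)^2-\theta_{k(w)}\big)_+ .
\]
Now $\E\,e^{(\xi^2-\theta_k)_+/4}\le1+\sqrt2\,A^{-2(k+1)}$, and at most $|U|A^{k+1}$ pairs $(w,a)$ have $k(w)=k$. By independence, $\E\,e^{Y/4}\le e^{2|U|}$. The two claims follow from the inequalities of Jensen and Markov.
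\end{proof}

\begin{theorem}
\label{optimal}
Suppose that (1), (2) and (3) hold. There is a set of states $\mathcal I$, depending on the rewards, such that $\E\,\psi(\mathcal S\setminus\mathcal I)\le4\Delta^{1/4}$ and:
\begin{enumerate}
\item[(a)] $\E|\mathcal I|\le CS\,(\ln(1/\Delta))^{-c}$, where $C$ and $c>0$ depend only on $A$, $\gamma$ and $R_{\rm m}$.
\item[(b)] If $\sum_{k\ge0}\gamma^k|\mathcal B(s,k)|\le\Gamma$ for all $s$, then $\E|\mathcal I|\le CS\Delta^{c}$, where $C$ and $c>0$ depend also on $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{flex}, we may apply Lemmas~\ref{tail} and~\ref{mass} conditionally on $V$. It remains to bound the probability that a given state $x$ is costly. By enlarging $C$, we may assume that $y$ exceeds any fixed constant.

(a) A shortest path meets each ball of radius $k$ in at most $2k+1$ states. So Lemma~\ref{costs} applies to shortest paths, and to single states, with $\Gamma=\sum_k\gamma^k(2k+1)$. Let $n=\lfloor\ln y/(2\ln A)\rfloor\ge1$. At most $2A^{m+1}$ paths with $m$ states begin in $\mathcal B(x,2)$. Hence, except with probability $O(e^{-2n})$, the function $V$ is such that every shortest path which begins there and has $m\ge n$ states costs at most $bm$.

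Fix such a $V$. If $r(Z_x)=r>n$ then, by Lemma~\ref{basic}(i), $Z_x^\circ$ contains one of these paths, along which $d$ takes the values $1,\dots,r-1$. The inequality of arithmetic and geometric means gives $\mathcal E(Z_x)\ge(r-1)e^{-b}$. Summing Lemma~\ref{tail} over $r>n$, and allowing for the exceptional $V$, we find that $\Pr(r(Z_x)>n)$ is exponentially small in $n$.

If instead $r(Z_x)\le n$, then $U_x\subseteq\mathcal B(x,n+1)$. This ball has expected cost at most $2bA^{n+1}\le2bA\sqrt y$, so its cost exceeds $y$ with probability $O(y^{-1/2})$. Altogether $\Pr(x\text{ is costly})=O(y^{-c})$ for some $c>0$.

(b) Now Lemma~\ref{costs} applies to every set. Let $n=\lfloor y/b\rfloor$. We have $n\le S$, and may assume that $n\ge4A$. Except with probability $\sum_{m\ge n}(eA)^m(e^2A)^{-m}\le2e^{-n}$, the function $V$ is such that every connected $U\ni x$ with $|U|\ge n$ costs at most $b|U|$.

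Fix such a $V$. If $|U_x|\le n$ then $U_x$ lies in a connected set of size $n$, so $x$ is not costly. If $|U_x|=m>n$, then (\ref{count}) gives $|Z_x^\circ|\ge m/(2A)$, while $\kappa(Z_x^\circ)\le bm$. The inequality of the means gives $\mathcal E(Z_x)\ge me^{-2Ab}/(2A)$. Summing Lemma~\ref{tail}, with $r=m$, over $m>n$ shows that $\Pr(x\text{ is costly})$ is exponentially small in $n$. It is therefore $O(\Delta^c)$ for some $c>0$.
\end{proof}

The hypothesis of (b) holds, for every $\gamma<1$ and with $\Gamma$ independent of $S$, in any connected subgraph of an integer lattice of fixed dimension. It thus covers gridworlds and mazes with arbitrary walls.

\subsection{A lower bound on the exponent}

One might hope that the square-root law of the uniform prior holds in general. For the number of stable states it fails, and the constant $c$ in Theorem~\ref{random}(b) cannot be improved by more than a factor $O(\ln A)$.

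\begin{theorem}
\label{lower}
For every sufficiently large $A$ there is a sequence of reversible environments with $A$ actions and $S\to\infty$ in which a uniformly random policy has, with probability tending to one, at least $S^{1-6/A}$ stable states.
\end{theorem}

\begin{proof}
We use the existence of expanders \cite{HLW}: there is a constant $D$ such that, for all large $N$, some graph on $N$ vertices with degrees at most $D$ has the property that every set $U$ with $|U|\le N/2$ has at least $|U|/2$ neighbours outside $U$.

\emph{The environment.} Let $k\to\infty$, and put $n=(A-1)^k$, $N=n\lfloor A^{n/5}\rfloor$ and $\ell=\lceil\log_{3/2}n\rceil\ge k$. Take such an expander on $N$ vertices, call it the \emph{base}, and divide it into $N/n$ groups of size $n$. For each group, build a complete $(A-1)$-ary tree of height $k$ whose leaves are the members of the group. Attach to its root a path of $\ell$ further states, the last of which is the \emph{tip}. The states added for one group form a \emph{branch}, of size $n'=(n-1)/(A-2)+\ell$. Each state has one action for each incident edge, and its remaining actions leave it where it is. For large $k$ we have $N\le S\le2N$.

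\emph{A large cluster.} Call a base state \emph{open} if $f(s)=s$. Base states fail to be open independently, with probability at most $(D+1)/A$. A \emph{cluster} is a connected component of open base states. Given a set $F$ of base states, examine its members, and then repeatedly examine the base neighbours of the open states found. Suppose that $m$ states are examined in all, and that $U$ is the set of open ones, which is the union of the clusters meeting $F$. If $|U|\le N/2$, expansion implies that at least $m/3$ of the examined states are not open. For large $A$, therefore,
\[
\Pr\big(m\ge n,\ |U|\le N/2\big)\le\sum_{m\ge n}2^m\Big(\frac{D+1}A\Big)^{m/3}\le2A^{-n/4}.
\]
Apply this to each singleton, to each group, and, for each base state, to a fixed set of $n$ base states within distance $\ell$ of it (these exist by expansion). The total failure probability is at most $6NA^{-n/4}\to0$.

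Suppose that there is no failure. The singletons show that no cluster has size in $[n,N/2]$. Each of the other sets meets at most $n$ clusters, whose total size exceeds $N/2>n^2$. It therefore meets a cluster larger than $N/2$. There is only one such cluster, which we call $\Omega$. In particular every state is within distance $\bar\ell=k+\ell$ of $\Omega$.

\emph{Orders of magnitude.} For distinct neighbours $s$ and $s'$, stationarity gives
\[
\psi(s')\big(1-P_f(s',s')\big)\ge\psi(s)\,\delta/A.
\]
Thus $v(s')\le v(s)+1$, and $v(s')\le v(s)$ if $s'$ is open. So $v$ has a constant value $v_0$ on $\Omega$. Following a shortest path to $\Omega$ shows that $v(s)\ge v_0-\bar\ell+1$ for every state $s$.

Call a branch \emph{aligned} if $f$ fixes its tip and moves all of its other states towards the tip. In an aligned branch, let $\mathcal G_j$ be the set of its states at distance $j$ from the tip, for $0\le j<\bar\ell$. The stationary flow out of $\mathcal G_0\cup\dots\cup\mathcal G_j$ is at most $\delta\psi(\mathcal G_j)$, and it equals the flow in. For $j<\bar\ell-1$ the flow in is at least $(1-\delta)\psi(\mathcal G_{j+1})$. For $j=\bar\ell-1$ it is at least $\delta\psi(s)/A$, where $s$ is a leaf in $\Omega$. Hence the tip has $v\le v_0-\bar\ell+1$. It therefore minimises $v$, and the minimum is zero because $\psi$ sums to one. So the tip of every aligned branch is stable.

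\emph{Counting.} The $N/n$ branches are aligned independently, each with probability at least $A^{-n'}$. Since $\ln S\sim(n/5)\ln A$, the number of aligned branches has mean at least $S^{1-5/(A-2)-o(1)}$. For $A>12$ we have $5/(A-2)<6/A$, and Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Bellman error of PASA}

PASA \cite{BR} forms $X$ cells from $B$ initial cells by $X-B$ successive splits. Each split divides as evenly as possible the non-singleton cell with the highest estimated frequency, up to a tolerance $\vartheta$. Call the result \emph{accurate} if, at each stage where some non-singleton cell has frequency $m>1/S$, the cell chosen is a non-singleton cell of frequency at least $m-1/S$. This holds whenever $\vartheta$ plus twice the largest error in the estimated cell frequencies is at most $1/S$.

Let $T$ be the Bellman operator of the policy being followed, including its exploration. With a fixed partition and suitable step sizes, SARSA converges to the estimate $\hat Q$ whose value on each cell-action pair is the frequency-weighted average of $T\hat Q$ over that pair \cite{TVR}. The score used in \cite{BR} is
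\[
L=\sum_s\psi(s)\sum_a\big(T\hat Q(s,a)-\hat Q(s,a)\big)^2 .
\]

\begin{corollary}
\label{pasa}
In the setting of Theorem~\ref{random} or Theorem~\ref{optimal}, suppose that PASA forms an accurate partition with $X-B\ge\alpha S$, where $0<\alpha\le1$. Let $\nu$ be the total frequency of its non-singleton cells. Then
\[
\E\,\nu\le\frac{17\,\E|\mathcal I|}{\alpha^2S}+4\Delta^{1/4}\qquad\text{and}\qquad L\le\frac{4A\|R\|_\infty^2}{(1-\gamma)^2}\,\nu .
\]
In particular, in the setting of Theorem~\ref{random} or Theorem~\ref{optimal}(b), $\lceil S\Delta^{c/3}\rceil$ splits give $\E\,\nu=O(\Delta^{c/3})$.
\end{corollary}

\begin{proof}
Suppose that a final non-singleton cell has frequency $\mu+1/S$ with $\mu>0$. It lay inside a non-singleton cell at every stage, so every cell which was split had frequency at least $\mu$. For $j\ge0$, the split cells with sizes in $(2^j,2^{j+1}]$ are disjoint, since their halves have size at most $2^j$. There are therefore at most $\min\{S2^{-j},1/\mu\}\le2^{-j/2}\sqrt{S/\mu}$ of them. Summing over $j$ gives $\alpha S\le4\sqrt{S/\mu}$. Thus every state in a non-singleton cell has frequency at most $17/(\alpha^2S)$. Counting the states inside and outside $\mathcal I$ separately gives the first bound.

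The averaging property gives $\|\hat Q\|_\infty\le\|T\hat Q\|_\infty\le\|R\|_\infty+\gamma\|\hat Q\|_\infty$, so both norms are at most $\|R\|_\infty/(1-\gamma)$. It also gives $T\hat Q=\hat Q$ on singleton cells. The second bound follows.
\end{proof}

Under (3) the factor $\|R\|_\infty^2$ is typically of order $\ln S$, and must be allowed for when passing from $\nu$ to $L$.

\section{Discussion}

The concentration on which unsupervised adaptation relies does not require an unstructured environment. With boundedly many actions it follows from reversible moves, weak local noise, and some randomness in the policy or the reward. The mechanism differs from the birthday effect. Under a random policy at least $S/A$ states lie on cycles in expectation, since $\Pr(f(f(s))=s)\ge1/A$, but a small minority of the cycles take nearly all of the agent's time.

Neither (1) nor (2) can simply be omitted. On a one-way ring with the actions ``advance'' and ``wait'', $\psi(s)$ is inversely proportional to the probability of advancing from $s$. A random policy waits in about half of the states, so no state has frequency much above $2/S$. If instead the noise sends the agent to a uniformly random state, then $\psi(s)=\frac\delta S\sum_{k\ge0}(1-\delta)^k|f^{-k}(s)|$, which is at least $1/S$ for every state on a cycle.

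The results are asymptotic. Our exponents are small, particularly for optimal policies, and the bounds do not promise savings at moderate values of $S$ and $\delta$. Theorem~\ref{lower} concerns only the number of stable states. It leaves a gap of order $\ln A$, and it does not show that the exponent in Theorem~\ref{random}(a) is nearly optimal. We expect much stronger concentration on regular lattices. Finally, Theorem~\ref{optimal} describes the policy at which exact policy improvement ends. Whether an agent restricted to few cells can find that policy in these environments remains open.

\begin{thebibliography}{99}\small
\bibitem{ABP} L.~Addario-Berry, B.~Balle and G.~Perarnau. Diameter and stationary distribution of random $r$-out digraphs. arXiv:1504.06840, 2015.
\bibitem{AF} D.~Aldous and J.~A.~Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Monograph, 2002.
\bibitem{BR} E.~W.~Barker and C.~J.~Ras. Unsupervised basis function adaptation for reinforcement learning. Extended abstract, arXiv, March 2017.
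\bibitem{BRfull} E.~Barker and C.~Ras. Unsupervised basis function adaptation for reinforcement learning. Full version, arXiv:1703.07940.
\bibitem{BK} J.~van den Berg and H.~Kesten. Inequalities for the time constant in first-passage percolation. \emph{Annals of Applied Probability} 3, 1993.
\bibitem{Bernstein} A.~Bernstein and N.~Shimkin. Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. \emph{Machine Learning} 81, 2010.
\bibitem{BCS} C.~Bordenave, P.~Caputo and J.~Salez. Cutoff at the ``entropic time'' for sparse Markov chains. arXiv:1611.01079, 2016.
\bibitem{CHR} J.~Calvert, F.~den Hollander and D.~Randall. On the principal eigenvectors of random Markov matrices. arXiv:2505.01608, 2025.
\bibitem{Golosov} A.~O.~Golosov. Localization of random walks in one-dimensional random environments. \emph{Communications in Mathematical Physics} 92, 1984.
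\bibitem{HLW} S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the American Mathematical Society} 43, 2006.
\bibitem{LS} B.~Loff and M.~Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. ICALP 2024; arXiv:2402.03975.
\bibitem{Menache} I.~Menache, S.~Mannor and N.~Shimkin. Basis function adaptation in temporal difference reinforcement learning. \emph{Annals of Operations Research} 134, 2005.
\bibitem{NS} C.~M.~Newman and L.~S.~Schulman. Infinite clusters in percolation models. \emph{Journal of Statistical Physics} 26, 1981.
\bibitem{RS} G.~Ray and A.~Sen. Minimal spanning arborescence. arXiv:2401.13238, 2024.
\bibitem{ST} C.~Sabot and L.~Tournier. Random walks in Dirichlet environment: an overview. arXiv:1601.08219, 2016.
\bibitem{Sinai} Ya.~G.~Sinai. The limiting behavior of a one-dimensional random walk in a random medium. \emph{Theory of Probability and its Applications} 27, 1982.
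\bibitem{TVR} J.~N.~Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control} 42, 1997.
\bibitem{Young} H.~P.~Young. The evolution of conventions. \emph{Econometrica} 61, 1993.
\end{thebibliography}

\end{document}
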